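# Density Estimation in Quantile Groups of a Mismeasured Variable When the Membership Probabilities Are Unknown

Claude

*Autonomous unpublished manuscript*

We study estimation of the density of a trait within each of $P$ quantile groups of a variable observed with normal error of known variance. The trait depends on the variable only through its group, and the group densities are smooth and linearly independent. The variable has an unknown positive density with normal-type tails, so membership probabilities cannot be calculated. We find the minimax rates, up to lower-order terms in their logarithms. For the two outer groups, and for all groups when $P\le 3$, the classical error is increased by $n^{-\kappa+o(1)}$, where $\kappa<1/2$ is an explicit function of the reliability of the measurement. With two derivatives, the classical rate survives when the reliability exceeds about 0.35. For the inner groups when $P\ge4$, the rate is $\exp[-\{c+o(1)\}(\log n)^{3/4}]$ with an explicit $c$. Tertiles are thus the finest quantile split in this model for which every density can be estimated at a polynomial rate.

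KEY WORDS: Deconvolution; Free boundary problem; Measurement error; Minimax rate; Uncertain membership.

## 1. INTRODUCTION

Let a population be divided into $P\ge2$ groups $A_j=(c_{j-1},c_j]$ by the value of a variable $X$, where $c_j$ is the $j/P$ quantile of $X$, $c_0=-\infty$, and $c_P=\infty$. Write $m=j$ when $X\in A_j$. Given $X$, a trait $S$ has density $f_m$. We wish to estimate $\mathbf f=(f_1,\dots,f_P)^{\mathrm T}$ from $n$ independent copies of $(S,W)$, where $W=X+U$ and $U\sim\mathrm{Normal}(0,\sigma^2)$ is independent of $(S,X)$. The variance $\sigma^2>0$ is known. The density $g$ of $X$ and the cut points are not.

This is the problem that motivated Ma, Hart, and Carroll (2011), where $S$ is body mass index and the groups are tertiles of usual energy intake. They estimate $\mathbf f$ at the classical nonparametric rate when the probabilities $\mathrm{pr}(m=j\mid W)$ are known or estimated at the rate $n^{-1/2}$. In their example this accuracy comes from taking $X$ to be normal. Ma and Wang (2012) and Yu, Li, and Qin (2019) also treat the probabilities as given. Without a parametric model, however, the measurements determine the distribution of $X$ only at a logarithmic rate (Carroll and Hall 1988; Fan 1991). How much of the accuracy in estimating $\mathbf f$ is then due to the data, and how much to the model for $X$?

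We answer this question when $\log g(x)=-x^2/(2\tau^2)+O(1+|x|)$ for some unknown $\tau$ and the $f_j$ are linearly independent. Call $\lambda=\tau^2/(\tau^2+\sigma^2)$ the reliability; it is the usual reliability when $X$ is normal. For densities with $\beta$ derivatives, the minimax $L_2$ error for $f_j$ is of order

$$
\begin{aligned}
&n^{-\beta/(2\beta+1)}+n^{-\kappa(\lambda)+o(1)} &&\text{if } j\in\{1,P\}\text{ or }P\le3,\\
&\exp[-\{\gamma(\lambda)\Delta_j^{1/2}+o(1)\}(\log n)^{3/4}] &&\text{otherwise.}
\end{aligned}
$$

The quantities $\kappa$, $\gamma$, and $\Delta_j$ are given explicitly. One estimator attains all of these rates. The lower bounds hold even when the cut points are known and $g$ is known to be smooth and close to normal.

Two other lines of work are related. Parametric regression with measurement error and an unknown covariate distribution was studied by Taupin (2001), Tsiatis and Ma (2004), and Butucea and Taupin (2008). For normal errors, their polynomial rates require strong smoothness of the regression function or a nondegenerate estimating equation. Here the regression is a step function, and we show that root-$n$ estimation is impossible. Mixtures with unknown weights can be estimated from grouped samples (Fan, Ke, and Shi 2026), or from tails in which one component dominates (Jochmans, Henry, and Salanié 2017), following the identification at infinity of Chamberlain (1986). In our problem, keeping only subjects with extreme $W$ suggests the exponent $\lambda/(1+\lambda)$. At $\lambda=0.1$ this is 0.09, whereas $\kappa=0.31$.

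Section 2 constructs the estimator, and Section 3 states the upper and lower bounds. Section 4 evaluates the constants, and Section 5 discusses limitations. Conditions and proofs are in the Appendix.

## 2. ESTIMATION

### 2.1 Basic Estimator

Let $\mathbf q_i$ be the vector of membership probabilities computed from $W_i$ under a fixed normal working distribution for $X$, which need not be correct. Let $\mathbf e_j$ be the $j$th unit vector and $\boldsymbol\Gamma=E(\mathbf q_i\mathbf e_{m_i}^{\mathrm T})$. For a kernel $K$ and $K_h(s)=K(s/h)/h$, the average of $\mathbf q_iK_h(S_i-s)$ estimates $\boldsymbol\Gamma\mathbf f(s)$. If the working distribution is correct, then $\boldsymbol\Gamma=E(\mathbf q_i\mathbf q_i^{\mathrm T})$, which gives the constant weight estimator of Ma, Hart, and Carroll (2011).

In general, we estimate $\boldsymbol\Gamma$ with the help of the trait. Partition the range of $S$ into $J$ cells, and let $\mathbf b_i$ be the indicator vector of the cell containing $S_i$. Then $E(\mathbf b_i\mid X_i,W_i)=\mathbf B\mathbf e_{m_i}$, where the $j$th column of the $J\times P$ matrix $\mathbf B$ contains the cell probabilities under $f_j$. If $\mathbf R\mathbf B=\mathbf I$, then $\mathbf R\mathbf b_i$ is an unbiased substitute for $\mathbf e_{m_i}$. Given an estimate $\widehat{\mathbf R}$ of such a matrix, we take

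$$
\widehat f_j(s)=\mathbf e_j^{\mathrm T}\Big\{n^{-1}\sum_{i=1}^n\mathbf q_i(\widehat{\mathbf R}\mathbf b_i)^{\mathrm T}\Big\}^{-1}n^{-1}\sum_{i=1}^n\mathbf q_iK_h(S_i-s). \tag{1}
$$

We set $\widehat f_j=0$ if the matrix is singular. We also project $\widehat f_j$ onto a fixed $L_2$ ball containing all densities allowed by condition C2.

### 2.2 Test Functions

The $k$th entry of $\mathbf R\mathbf b$ has conditional mean zero outside $A_k$. To estimate the $k$th row of $\mathbf R$, we therefore use functions of $X$ that are small on $A_k$, very large on the other groups, and estimable without bias from $W$.

The first half of the sample supplies an estimate $\widehat\tau$ and limits $c_k^-\le c_k^+$ for each cut point, as described in Section A.3. The limits need only shrink to the cut points, at any rate. From now on in this section, measure $X$ and $W$ in units of $\widehat\tau$.

Lemma 2 provides an entire function $\Psi$ that is nonnegative on the real line, small on the negative axis relative to normal weight, and essentially as large as possible on the positive axis. It depends on the data only through $\widehat\tau$. Let $\mathcal T_\nu$ be the Chebyshev polynomial of degree $\nu=\lceil(\log n)^{4/5}\rceil$, and define

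$$
\psi_k(x)=\Psi(x-c_k^+)+\Psi(c_{k-1}^--x)+\mathcal T_\nu^2\Big(\frac{2x-c_k^+-c_{k-1}^-}{c_k^+-c_{k-1}^-}\Big). \tag{2}
$$

For $k=1$ keep only the first term, and for $k=P$ only the second. With $\phi_\sigma$ the density of $U$, put

$$
T_{kl}(w)=\int (w+\mathrm iy)^l\psi_k(w+\mathrm iy)\phi_\sigma(y)\,dy,\qquad l=0,\dots,P-2. \tag{3}
$$

This is the device of Stefanski (1989). The function $T_{kl}$ is real, and $E\{T_{kl}(W)\mid X\}=X^l\psi_k(X)$.

### 2.3 Calibration

Let $T_{kl}^\circ$ be $T_{kl}$ truncated to $[-n,n]$, and let "ave" denote an average over the second half of the sample. We choose $\widehat{\mathbf R}$ to minimize

$$
\max_{k,l}\big|\mathbf e_k^{\mathrm T}\mathbf R\,\mathrm{ave}\{T_{kl}^\circ(W_i)\mathbf b_i\}\big|
+n^{1/2}\max_k\big|\mathbf e_k^{\mathrm T}\mathbf R\,\mathrm{ave}(\mathbf b_i)-1/P\big| \tag{4}
$$

over $P\times J$ matrices whose columns sum to 1 and whose entries are at most $2M+1$ in absolute value. Here $M$ is the constant in conditions C1–C3. This is a linear program.

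## 3. ASYMPTOTIC PROPERTIES

We first define the constants. For $0<\lambda<1$, let $t>0$ be the unique solution, with $\lambda\cosh 2t>1$, of

$$
\sum_{k=-\infty}^{\infty}d_k=0,\qquad d_k=\frac1{\lambda\cosh(2kt)-1}. \tag{5}
$$

Let $\rho$ be the unique solution in $(0,t)$ of

$$
\coth(\rho/2)=2\sum_{k\ge1}(1-\lambda e^{-2kt})\,d_k\sinh(k\rho). \tag{6}
$$

Existence and uniqueness are shown in Section A.1. With $\Sigma=\sum_{k\ge1}k^2d_k$, define

$$
\kappa=\frac{\rho}{2t},\qquad \gamma=4(6t)^{-3/4}\{(1-\lambda^2)\Sigma\}^{-1/4}. \tag{7}
$$

The cut points enter through

$$
D_j=\tau^{-1}\max(c_j-c_1,\;c_{P-1}-c_{j-1}),\qquad \Delta_j=\max\Big(D_j,\;\min_{k\ne j}D_k\Big).
$$

Thus $\Delta_j=\infty$ exactly when $j\in\{1,P\}$ or $P\le3$. For quartiles, $\Delta_2=\Delta_3$ is the interquartile range of $X/\tau$.

**Theorem 1.** Uniformly over all $(g,\mathbf f)$ satisfying conditions C1–C3, estimator (1) has the following properties as $n\to\infty$.

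(a) If $j\in\{1,P\}$ or $P\le3$, then for a constant $C$,

$$
E\|\widehat f_j-f_j\|_2^2\le Cn^{-2\beta/(2\beta+1)}+n^{-2\kappa}\exp\{C(\log n)^{1/2}\}.
$$

(b) If $P\ge4$ and $1<j<P$, then

$$
E\|\widehat f_j-f_j\|_2^2\le\exp[-\{2\gamma\Delta_j^{1/2}-o(1)\}(\log n)^{3/4}].
$$

**Theorem 2.** Let $(g_0,\mathbf f_0)$ satisfy C1–C3 with a constant $M_0<M$. Suppose that the densities $f_{0k}$ are continuous and that each is bounded by a constant multiple of every other. Fix $\delta>0$ and an integer $r\ge0$. Let $\mathcal N$ consist of the pairs $(g,\mathbf f)$ satisfying C1–C3 for which $g$ has the same $\tau$ and cut points as $g_0$, and $|(g-g_0)^{(i)}|\le\delta g_0$ for $i=0,\dots,r$. Write

$$
\mathcal R_{nj}=\inf_{\widetilde f_j}\sup_{\mathcal N}E\|\widetilde f_j-f_j\|_2^2,
$$

where the infimum is over all estimators. There is a constant $C$ such that the following hold for large $n$.

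(a) If $j\in\{1,P\}$ or $P\le3$, then

$$
\mathcal R_{nj}\ge C^{-1}n^{-2\beta/(2\beta+1)}+n^{-2\kappa}\exp\{-C(\log n)^{1/2}\}.
$$

(b) If $P\ge4$ and $1<j<P$, then

$$
\mathcal R_{nj}\ge\exp\{-2\gamma\Delta_j^{1/2}(\log n)^{3/4}-C(\log n)^{1/2}\}.
$$

*Remark 1.* In case (a), the classical rate is attainable if $\kappa>\beta/(2\beta+1)$ and unattainable if $\kappa<\beta/(2\beta+1)$. In case (b), no polynomial rate is attainable for any $\lambda<1$. Because $r$ is arbitrary, no finite amount of smoothness of $g$ changes these conclusions.

*Remark 2.* Tertiles are special because $P^{-1}\sum_jf_j$ is the marginal density of $S$. Once the outer densities are known, this identity determines one inner density, but it cannot separate two.

*Remark 3.* Replacing $K_h(S_i-s)$ by $I(S_i\le s)$ in (1) and truncating to $[0,1]$ gives an estimator of the distribution function $F_j(s)$. The same proofs give both theorems for its mean squared error, without the term $n^{-2\beta/(2\beta+1)}$. The lower bound requires $F_{01}(s)\ne F_{0P}(s)$. Because $\rho<t$, we have $\kappa<1/2$, so root-$n$ estimation is impossible.

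## 4. NUMERICAL VALUES

Table 1 gives numerical solutions of (5)–(7), together with a rough calculation for tail trimming. If $W$ is standardized, then keeping subjects with $W>w$ retains a fraction of about $\exp(-w^2/2)$ of the sample. Among them, the fraction outside the top group is about $\exp[-\lambda w^2/\{2(1-\lambda)\}]$. Balancing bias and variance gives the exponent $\lambda/(1+\lambda)$.

*Table 1. The constants in Theorems 1 and 2, and the tail-trimming exponent*

| $\lambda$ | 0.10 | 0.25 | 0.35 | 0.50 | 0.75 |
|---|---|---|---|---|---|
| $t$ | 2.016 | 1.506 | 1.299 | 1.051 | 0.687 |
| $\kappa$ | 0.307 | 0.372 | 0.400 | 0.432 | 0.471 |
| $\gamma$ | 0.71 | 0.84 | 0.91 | 1.02 | 1.27 |
| $\lambda/(1+\lambda)$ | 0.091 | 0.200 | 0.259 | 0.333 | 0.429 |

The exponent $\kappa$ reaches $2/5$, the classical exponent for $\beta=2$, at a reliability of about 0.35. The trimming exponent does so only at $2/3$. The difference is greatest for poor instruments. As $\lambda\to0$, (5) and (6) give $d_1\to1/2$ and $\cosh\rho\to2$, so that $\kappa\sim\log(2+\sqrt3)/\log(1/\lambda)$.

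## 5. DISCUSSION

For tertiles measured with moderate reliability, a parametric model for $X$ is not needed to obtain the usual rate $n^{-2/5}$. For quartiles or quintiles the same is true of the extreme groups. Polynomial accuracy for the inner groups must come from assumptions beyond ours.

Our results are asymptotic. The factor $\exp\{C(\log n)^{1/2}\}$ may matter at practical sample sizes, and we have not studied (1) numerically. The boundary case $\kappa=\beta/(2\beta+1)$ is settled only up to this factor. We do not treat unknown $\sigma$, other tail behavior of $g$, or linearly dependent densities; the last of these causes no difficulty when the membership probabilities are known. Finally, we retain the assumption that $S$ depends on $X$ only through its group. When it fails, categorization produces differential misclassification (Flegal, Keyl, and Nieto 1991), and our upper bounds need not apply.

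## APPENDIX

### A.0 List of Regularity Conditions

The constants $M>1$ and $\beta>0$ are known, and $\mathcal F$ denotes the Fourier transform.

C1. For some $\tau\in[1/M,M]$, $|\log g(x)+x^2/(2\tau^2)|\le M(1+|x|)$ for all $x$.

C2. For each $j$, $\int(1+|v|^{2\beta})|\mathcal Ff_j(v)|^2dv\le M$. The kernel is square integrable, $|1-\mathcal FK(v)|/|v|^\beta$ is bounded, and $h=n^{-1/(2\beta+1)}$.

C3. For the fixed partition in Section 2.1, $\mathbf B$ has rank $P$ and smallest singular value at least $1/M$.

A partition for which $\mathbf B$ has rank $P$ exists whenever the $f_j$ are linearly independent.

Throughout, $L=(\log n)/2$, the letters $C$ and $c$ denote positive constants that may change, and $a\lesssim b$ means $a\le b\exp(CL^{1/2})$. Units are chosen so that $\sigma^2=(1-\lambda)/\lambda$. For $z=x+\mathrm iy$, put

$$
N(z)=\frac\lambda2\Big(\frac{x^2}{1+\lambda}+\frac{y^2}{1-\lambda}\Big),\qquad
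Q(z)=N(z)-\frac{\mathrm{Re}\,z^2}2=-\frac{x^2}{2(1+\lambda)}+\frac{y^2}{2(1-\lambda)}.
$$

### A.1 An Extremal Problem

Both theorems rest on Lemma 1. The use of one extremal problem for both bounds follows Donoho and Liu (1991) and, in a complex analytic form, Polyanskiy, Suresh, and Wu (2017). Formula (A.3) is a version of the transform of Baiocchi (1972).

**Lemma 1.** There are a constant $R$ and a continuous subharmonic function $u$ on $\mathbb C$, with $u(\bar z)=u(z)$, having the following properties.

(a) We have $u\le L+Q$, with equality for $|z|\ge RL^{1/2}$, and $u\le0$ on $(-\infty,0]$. The function $u-Q$ is Hölder continuous of order $1/2$ with constant $CL^{3/4}$.

(b) The maximum of $u$ on $[0,\infty)$ is $2\kappa L$, attained at a point $x_L$ proportional to $L^{1/2}$. For bounded $x\ge0$, $u(x)=\gamma(2L)^{3/4}x^{1/2}+O(L^{1/4})$.

(c) A subharmonic function on $\mathbb C$ that is at most $L+Q$ on the disk $|z|\le RL^{1/2}$, and at most 0 on $[-RL^{1/2},0]$, is at most $u$ on that disk.

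*Proof. Step 1: The modulus.* Define $\theta>0$ by $\cosh2\theta=1/\lambda$. Then

$$
d_k=\frac1{2\lambda\sinh(kt-\theta)\sinh(kt+\theta)}=\frac{\coth(kt-\theta)-\coth(kt+\theta)}{2\lambda\sinh2\theta}.
$$

For $t>\theta$, the sum in (5) decreases strictly from $+\infty$. At $t=2\theta$ it telescopes to a negative number. Hence the root is unique, $\theta<t<2\theta$, and $d_k>0$ for $k\ne0$.

*Step 2: A conformal map.* On the cylinder $0\le\mathrm{Re}\,\zeta\le t$, with $\zeta$ taken modulo $2\pi\mathrm i$, define

$$
Z(\zeta)=\sum_{k=-\infty}^\infty d_ke^{k\zeta}=2\sum_{k\ge1}d_k(\cosh k\zeta-1).
$$

The series converges for $|\mathrm{Re}\,\zeta|<2t$. The inner circle $\mathrm{Re}\,\zeta=0$ is mapped onto a segment $\mathcal I=[-R_0,0]$. On the outer circle $\zeta=t+\mathrm i\vartheta$, write $p=e^{-2t}$, $a=e^{2\theta}$, and $w=e^{-t+\mathrm i\vartheta}$. Then

$$
\sinh\theta\,\mathrm{Re}\,Z+\mathrm i\cosh\theta\,\mathrm{Im}\,Z
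=\sum_kd_k\sinh(kt+\theta)e^{\mathrm ik\vartheta}
=\frac{e^\theta}\lambda\sum_k\frac{w^k}{1-ap^k}. \tag{A.1}
$$

Kronecker's identity, a case of Ramanujan's sum (Gasper and Rahman 2004, eq. 5.2.1), states that for $p<|w|<1$ and $a$ not an integer power of $p$,

$$
\sum_{k=-\infty}^\infty\frac{w^k}{1-ap^k}=\frac{\Theta(aw)\prod_{k\ge1}(1-p^k)^2}{\Theta(a)\Theta(w)},\qquad
\Theta(v)=\prod_{k\ge0}(1-vp^k)(1-p^{k+1}/v).
$$

On $|w|=p^{1/2}$ the factors of $\Theta(w)$ are conjugate in pairs, so $\Theta(w)>0$. The derivative in $\vartheta$ of the argument of (A.1) is therefore $Y(aw)$, where $Y(v)=\mathrm{Re}\{v\Theta'(v)/\Theta(v)\}$.

The function $Y$ is harmonic on $1<|v|<p^{-1/2}$. On $|v|=p^{-1/2}$ it equals 1, because $\Theta(v)=-v\Theta(pv)$. On $|v|=1$, $\Theta(v)/(1-v)$ is positive, so $Y(v)-\mathrm{Re}\{v/(v-1)\}$ extends continuously by 0 to that circle. Since $\mathrm{Re}\{v/(v-1)\}\ge1/2$ for $|v|>1$, the minimum principle gives $Y\ge1/2$ on the annulus.

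By Step 1, $|aw|=e^{2\theta-t}$ lies between 1 and $p^{-1/2}$. The argument of (A.1) thus has positive derivative. Its total increase is $2\pi$, as on the circle $|v|=p^{-1/2}$. It follows that $Z$ maps the outer circle onto a regular analytic Jordan curve whose interior $\Omega$ is strictly starlike about 0.

By the argument principle, each point of $\Omega\setminus\mathcal I$ has exactly one preimage in the open cylinder, and points outside $\overline\Omega\cup\mathcal I$ have none. Because $Z$ is an open map, it is injective on the open cylinder, with image in $\Omega$. No point of the open cylinder is mapped to $\mathcal I$, since otherwise points near the inner circle would violate injectivity. Finally, $\mathcal I\subset\overline\Omega$ by continuity. If $\mathcal I$ reached $\partial\Omega$, then $\Omega\setminus\mathcal I$ would be simply connected, which the cylinder is not. Hence $\mathcal I\subset\Omega$, and $Z$ maps the open cylinder conformally onto $\Omega\setminus\mathcal I$.

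*Step 3: The potential.* Define

$$
\begin{aligned}
(1-\lambda^2)\omega(\zeta)&=\lambda Z(2t-\zeta)-Z(\zeta)\\
&=\coth(\zeta/2)-2\sum_{k\ge1}(1-\lambda e^{-2kt})d_k\sinh k\zeta .
\end{aligned}\tag{A.2}
$$

The second equality holds because the coefficients $\alpha_k=d_k(\lambda e^{-2kt}-1)$ of $e^{k\zeta}$ satisfy $\alpha_k+\alpha_{-k}=2$. The first expression shows that $\omega=Q_x-\mathrm iQ_y$, evaluated at $Z$, on the outer circle. The second shows that $\omega$ is imaginary on the inner circle, apart from a simple pole at 0.

Because $Z(\zeta)=\Sigma\zeta^2+O(\zeta^4)$, both $\omega Z'$ and $\omega Z$ are analytic on the closed cylinder. Hence $\mathcal U=\mathrm{Re}\int_0^\zeta\omega\,dZ$ is single valued and harmonic. It vanishes on the inner circle and equals $\ell+Q(Z)$ on the outer circle, for some constant $\ell$.

Since $Q$ is homogeneous of degree 2, the harmonic function $\mathcal U-\mathrm{Re}(\omega Z)/2$ has boundary values 0 and $\ell$. It therefore equals $\ell\,\mathrm{Re}\,\zeta/t$. Expanding at 0 for real $\zeta$ gives

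$$
\mathcal U(\zeta)=\frac{4\Sigma\zeta}{1-\lambda^2}+O(\zeta^3),\qquad \ell=\frac{3t\Sigma}{1-\lambda^2}>0.
$$

Define continuous functions $u_0$ and $H$ as follows:

- on $\Omega\setminus\mathcal I$, $u_0=\mathcal U\circ Z^{-1}$ and $H=\ell\,\mathrm{Re}\,Z^{-1}/t$;
- on $\mathcal I$, $u_0=H=0$;
- outside $\Omega$, $u_0=\ell+Q$ and $H=\ell$.

The gradients of $u_0$ match across $\partial\Omega$, and $Q$ is subharmonic. Thus $u_0$ is continuously differentiable and subharmonic off $\mathcal I$. Also $0\le H\le\ell$, and $H$ is subharmonic in $\Omega$.

Off $\mathcal I$, we have $u_0-(x\partial_xu_0+y\partial_yu_0)/2=H$. Integrating along rays, and using continuity on the negative axis, gives for every $z$ and $b>1$

$$
u_0(z)=b^{-2}u_0(bz)+2\int_1^bH(sz)s^{-3}ds=Q(z)+2\int_1^\infty H(sz)s^{-3}ds. \tag{A.3}
$$

The last expression gives $u_0\le\ell+Q$. The middle one, with $z\in\mathcal I$, gives $u_0\le0$ on the negative axis.

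For $z_0\in\mathcal I\setminus\{0\}$, choose $b$ with $bz_0\in\Omega\setminus\mathcal I$. The middle expression then shows that $u_0$ is subharmonic near $z_0$. The remaining point 0 is removable, because $u_0$ is continuous.

Comparison with the Green function of $\mathbb C\setminus\mathcal I$ gives $H\le C\,\mathrm{dist}(z,\mathcal I)^{1/2}$. The interior gradient estimate and the regularity of $\partial\Omega$ then show that $H$ is Hölder continuous of order $1/2$. By (A.3), so is $u_0-Q$.

*Step 4: Conclusion.* On the real interval $(0,t]$, $Z$ increases and $\omega$ decreases strictly from $+\infty$ to $-Z(t)/(1+\lambda)$. So (6) has a unique root. On the positive axis $u_0$ is maximal at $Z(\rho)$, where $u_0=H=\ell\rho/t$. Near 0,

$$
u_0(x)=4(\Sigma x)^{1/2}(1-\lambda^2)^{-1}\{1+O(x)\}.
$$

Put $u(z)=(L/\ell)u_0\{(\ell/L)^{1/2}z\}$, and take $R$ so that the disk in (c) contains the rescaled $\Omega$. Parts (a) and (b) follow by scaling. Part (c) is the maximum principle on the rescaled $\Omega\setminus\mathcal I$. ∎

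By the implicit function theorem, $t$, $\rho$, $Z$, and $\omega$ depend smoothly on $\lambda$. Hence $\kappa$ and $\gamma$ are smooth, and the constants in Lemma 1 are uniform on compact sets of $\lambda$.

### A.2 Construction of $\Psi$

Let $v(z)=u(z)+\mathrm{Re}\,z^2/2$. Then $v\le L+N$ everywhere and $v(x)\le x^2/2$ for $x\le0$. Let $\epsilon=\epsilon_0L^{-1/2}$, where the constant $\epsilon_0$ is chosen in Section A.3.

**Lemma 2.** For large $n$ there is an entire function $\Psi$, nonnegative on the real line, such that

$$
|\Psi(z)|\le L^C(1+|z|)^8e^{(1-\epsilon)v(z)}\quad(z\in\mathbb C),\qquad
\Psi(x)\gtrsim e^{v(x)}\quad(0\le x\le2x_L).
$$

*Proof.* We use Theorem 4.4.2 of Hörmander (1990). It states that if $\Phi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-\Phi}<\infty$, then $\partial w/\partial\bar z=f$ has a solution with

$$
\int|w|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\Phi}.
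$$

Put $\varphi=(1-\epsilon)v$. By Lemma 1(a), $\varphi$ varies by at most $C$ on the disk about $z$ of radius $\varrho(z)=L^{-3/2}(1+|z|)^{-1}$.

Fix $x_0\in[0,2x_L]$. Let $\chi$ be a smooth cutoff supported in this disk about $x_0$, equal to 1 on the disk of half the radius, with $|\nabla\chi|\le C/\varrho(x_0)$. Apply the theorem with $f=\partial\chi/\partial\bar z$ and $\Phi=\varphi+2\log|z-x_0|$. The solution $w$ is analytic near $x_0$, and integrability forces $w(x_0)=0$.

Thus $G=e^{\varphi(x_0)/2}(\chi-w)$ is entire, with

$$
|G(x_0)|^2=e^{\varphi(x_0)},\qquad \int|G|^2e^{-\varphi}(1+|z|)^{-6}\le L^C .
$$

The submean inequality on the disks above gives $|G(z)|^2\le L^C(1+|z|)^8e^{\varphi(z)}$. Cauchy's estimate for $G'$ then gives $|G(x)|^2\ge ce^{\varphi(x)}$ for $|x-x_0|\le L^{-C'}$, with a suitable $C'$.

Let $\Psi$ be the sum of the functions $G(z)\overline{G(\bar z)}$ over a grid of points $x_0$ with mesh $L^{-C'}$. Since $\epsilon v\le CL^{1/2}$ on $[0,2x_L]$, both bounds follow. ∎

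### A.3 Proof of Theorem 1

*Step 1: The pilot.* In the original units, C1 implies that the density $p_W$ of $W$ satisfies

$$
\log p_W(w)=-w^2/\{2(\tau^2+\sigma^2)\}+O(1+|w|).
$$

Let $W^*$ be the $\lceil n^{1/2}\rceil$th largest measurement in the first half of the sample. By binomial concentration, the upper tail probability of $W$ at $W^*$ is of exact order $n^{-1/2}$, except with probability $O(n^{-1})$. Let $\widehat\tau^2$ be $W^{*2}/\log n-\sigma^2$, moved to the nearest point of a grid of mesh $1/n$ in $[M^{-2},M^2]$. On the same event, $|\widehat\tau-\tau|\le CL^{-1/2}$.

Let $\eta_n$ be the largest difference between corresponding cut points of two densities satisfying C1 whose distribution functions for $W$ differ uniformly by at most $n^{-1/3}$. The class C1 is weakly compact, convolution with $\phi_\sigma$ is continuous and injective, and the cut points are continuous on the class. Hence $\eta_n\to0$.

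From a countable dense subset of the class, choose a density whose distribution function for $W$ is closest, to within $1/n$, to the empirical one of the first half sample. Call its cut points $\widehat c_k$, and put $c_k^\pm=\widehat c_k\pm\eta_n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $c_k^-\le c_k\le c_k^+$ for all $k$, except with probability $O(n^{-1})$.

Condition on a pilot with these properties. Use units of $\widehat\tau$, and write $\lambda$ for the estimated reliability. This changes $\kappa$ and $\gamma$ by $O(L^{-1/2})$, which does not affect the stated bounds. With a constant $C_1$ that does not depend on $\epsilon_0$,

$$
\begin{aligned}
|\log g(x)+x^2/2|&\le C_1(1+|x|+L^{-1/2}x^2),\\
\log p_W(w)+\lambda w^2/2&\le C_1(1+|w|+L^{-1/2}w^2).
\end{aligned}\tag{A.4}
$$

The finite cut points are bounded, and the lengths of the $A_j$ exceed some constant $\delta_0>0$.

*Step 2: Size of the test functions.* Take $\epsilon_0\ge4C_1$. For bounded $c_*$ and $x\le c_*$, Lemma 2 and (A.4) give

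$$
|x|^l\Psi(x-c_*)g(x)\le L^C\exp\{-\epsilon x^2/4+C(1+|x|)\}.
$$

The integral of the right side is $\lesssim1$. The same holds after reflection, and the Chebyshev term in (2) is at most 1 on $A_k$. Therefore

$$
\int_{A_k}|x|^l\psi_kg\lesssim1. \tag{A.5}
$$

In the complex plane, the Chebyshev term is at most $\{C(1+|z|)\}^{2\nu}\le\exp\{C\nu\log\nu+N(z)/2\}$, and $\nu\log\nu=o(L)$. With Lemma 2, this gives

$$
|z^l\psi_k(z)|\lesssim\exp\{L+(1-\epsilon/2)N(z)\}. \tag{A.6}
$$

Let $U'$ be an independent copy of $U$. By (A.6), $z^l\psi_k(z)$ is integrable at $z=x+U+\mathrm iU'$. The mean value property then gives $ET_{kl}(x+U)=x^l\psi_k(x)$.

Up to a constant factor, (3) is the integral of $z^l\psi_k(z)\exp\{(z-w)^2/(2\sigma^2)\}$ along the line $\mathrm{Re}\,z=w$. By (A.6) we may move this line to $\mathrm{Re}\,z=x=(1+\lambda)w/2$. There $N(x)+(w-x)^2/(2\sigma^2)=\lambda w^2/4$, and so

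$$
|T_{kl}(w)|\lesssim\exp(L+\lambda w^2/4-c\epsilon w^2),
$$

with $c$ not depending on $\epsilon_0$. For large enough $\epsilon_0$, (A.4) yields

$$
ET_{kl}^2(W)\lesssim n. \tag{A.7}
$$

*Step 3: Growth on the other groups.* For $j\ne k$, let $\pi_{kj}=\int_{A_j}\psi_kg$, and let $\mu_{kj}$ be the probability measure with density $\psi_kg/\pi_{kj}$ on $A_j$. Consider $j>k$; the other case is its mirror image. The three terms in (2) behave as follows on bounded subsets of $[c_k,\infty)$.

- The first is $\lesssim1$ to the left of $c_k^+$. To the right, its logarithm is $\gamma(2L)^{3/4}(x-c_k^+)^{1/2}+O(L^{1/2})$.
- The second is $\lesssim1$.
- The third is at most 1 to the left of $c_k^+$. To the right, its logarithm is $2\nu$ times the inverse hyperbolic cosine of its argument, plus $O(1)$.

It follows that $\mu_{kj}$ gives mass $o(1)$ to points within $\delta_0/2$ of the endpoint of $A_j$ nearer to $A_k$. Moreover, $\psi_kg\gtrsim e^{2\kappa L}$ within $L^{-3/2}$ of $c_k^++x_L$. These facts and their mirror images give, for $j\ne k$,

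$$
\pi_{kj}\gtrsim n^\kappa\ \text{ if } j\in\{1,P\},\qquad \pi_{kj}\ge e^{c\nu}\ \text{ if }1<k<P. \tag{A.8}
$$

For $1<j<P$, they give

$$
\begin{aligned}
\log\pi_{1j}&\ge\{\gamma(c_j-c_1)^{1/2}-o(1)\}(2L)^{3/4},\\
\log\pi_{Pj}&\ge\{\gamma(c_{P-1}-c_{j-1})^{1/2}-o(1)\}(2L)^{3/4}.
\end{aligned}\tag{A.9}
$$

For fixed $k$, consider the square matrix with entries $\int x^l\,d\mu_{kj}$, for $0\le l\le P-2$ and $j\ne k$. By (A.4) and (A.6), $\psi_kg\lesssim e^{L-cx^2}$, so the entries are at most $L^C$ in absolute value. The determinant is

$$
\int\prod_{j<j'}(x_{j'}-x_j)\prod_{j\ne k}d\mu_{kj}(x_j),
$$

where all indices differ from $k$. The integrand is nonnegative, and every factor is at least $\delta_0/2$ on a set of measure $1-o(1)$. Hence the inverse matrix has norm at most $L^C$.

*Step 4: The calibration error.* Let $\mathbf B^+$ be the Moore–Penrose inverse. The matrix

$$
\mathbf R_0=\mathbf B^++P^{-1}\mathbf 1(\mathbf 1^{\mathrm T}-\mathbf 1^{\mathrm T}\mathbf B^+)
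$$

is feasible in (4), and $\mathbf R_0\mathbf B=\mathbf I$.

Truncating $T_{kl}$ changes the relevant means by at most $ET_{kl}^2/n\lesssim1$. By (A.7) and Bernstein's inequality, except with probability $O(n^{-1})$, criterion (4) differs from its untruncated population version by $\lesssim1$, uniformly over feasible $\mathbf R$. By (A.5), the population criterion is $\lesssim1$ at $\mathbf R_0$. It is therefore $\lesssim1$ at $\widehat{\mathbf R}$.

Write $\mathbf V=\widehat{\mathbf R}\mathbf B-\mathbf I$. Its entries are bounded, so another use of (A.5) gives

$$
\Big|\sum_{j\ne k}V_{kj}\pi_{kj}\int x^l\,d\mu_{kj}\Big|\lesssim1,\qquad
\|\mathbf V\mathbf 1\|\lesssim n^{-1/2},\qquad \mathbf 1^{\mathrm T}\mathbf V=\mathbf 0^{\mathrm T}.
$$

Step 3 now shows that $|V_{kj}|\lesssim1/\pi_{kj}$ for $j\ne k$.

For $j\in\{1,P\}$, (A.8) and the zero column sum give $\|\mathbf V\mathbf e_j\|\lesssim n^{-\kappa}$.

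For $1<k<P$, (A.8) and the bound on row sums show that every entry in row $k$ is $\lesssim e^{-c\nu}$. The zero column sums then give $|V_{1j}+V_{Pj}|\lesssim e^{-c\nu}$. For an inner column, both $V_{1j}$ and $V_{Pj}$ therefore obey the better of the two bounds from (A.9). Hence

$$
\|\mathbf V\mathbf e_j\|\le\exp[-\{\gamma D_j^{1/2}-o(1)\}(2L)^{3/4}],\qquad 1<j<P.
$$

Finally, $\|\mathbf V\mathbf e_j\|\le\|\mathbf V\mathbf 1\|+\sum_{k\ne j}\|\mathbf V\mathbf e_k\|$. When $P=3$ this gives $\|\mathbf V\mathbf e_2\|\lesssim n^{-\kappa}$. When $P\ge4$ it allows us to replace $D_j$ by $\Delta_j$.

*Step 5: The density estimator.* Let $A_k^*$ be the groups under the working distribution. Then

$$
\Gamma_{kj}=\int_{A_k^*}\int_{A_j}\mathcal G(x',x)g(x)\,dx\,dx',
$$

where $\mathcal G(\cdot,x)$ is a normal density with fixed variance and a mean that increases linearly in $x$. The determinant $\det\{\mathcal G(x_k',x_j)\}$ is positive for increasing sequences $x_k'$ and $x_j$ (Karlin 1968). By multilinearity and C1, $\det\boldsymbol\Gamma\ge c$.

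By Hoeffding's inequality, except with probability $O(n^{-1})$, the matrix in (1) equals $\boldsymbol\Gamma(\mathbf I+\mathbf V^{\mathrm T})+O\{(L/n)^{1/2}\}$. Its inverse is bounded because $\mathbf V\to\mathbf 0$. Also,

$$
\mathbf e_j^{\mathrm T}\{(\mathbf I+\mathbf V^{\mathrm T})^{-1}-\mathbf I\}=-(\mathbf V\mathbf e_j)^{\mathrm T}(\mathbf I+\mathbf V^{\mathrm T})^{-1}.
$$

Thus, outside an event of probability $O(n^{-1})$,

$$
\|\widehat f_j-f_j\|_2\le C\Big\{\Big\|n^{-1}\sum_i\mathbf q_iK_h(S_i-\cdot)-\boldsymbol\Gamma\mathbf f\Big\|_2+\|\mathbf V\mathbf e_j\|+(L/n)^{1/2}\Big\}.
$$

By C2 and Parseval's identity, the first norm has unconditional mean square $O\{h^{2\beta}+(nh)^{-1}\}$. The loss is bounded on the exceptional event. Step 4 completes the proof. ∎

### A.4 Proof of Theorem 2

Use units in which $\tau=1$, and let $p_W=g_0*\phi_\sigma$. For a signed measure or function $\mu$, write $\|\mu\|_*^2=\int(\mu*\phi_\sigma)^2/p_W$. Since $p_W(w)\ge\exp\{-\lambda w^2/2-C(1+|w|)\}$, completing the square gives

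$$
\Big\{\int|\phi_\sigma(w-z)|^2p_W(w)^{-1}dw\Big\}^{1/2}\le\exp\{N(z)+C(1+|z|)\}. \tag{A.10}
$$

Put $M_j=\exp\{\sup_{x\in A_j}u(x-c_1)\}$, and for a vector $\mathbf a$ let $\mu_{\mathbf a}=\sum_ja_jg_0I_{A_j}$. The next lemma shows that changing $g_0$ on $A_1$ alone can imitate changes on all of the groups.

**Lemma 3.** There is a constant $C_0$ with the following property. If $\sum_ja_j=0$ and $|a_j|\le\exp(-C_0L^{1/2})/M_j$ for all $j$, then there is a function $\xi$ supported in $A_1$ such that

$$
\int\xi=0,\qquad \max_{i\le r}\sup_x|\xi^{(i)}(x)|/g_0(x)\to0,\qquad \|\xi-\mu_{\mathbf a}\|_*=o(n^{-1/2}).
$$

*Proof.* Let $\mathcal J=[c_1-RL^{1/2},c_1]$. Let $\mathcal K$ be the set of functions $\mu*\phi_\sigma+e$, where $\mu$ is a signed measure on $\mathcal J$ and

$$
\int\exp\{(x-c_1)^2/2\}\,d|\mu|\le1,\qquad \int e^2/p_W\le n^{-1}.
$$

It is the sum of a compact convex set and a closed ball in $L_2(1/p_W)$, and hence is closed and convex.

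Suppose that $\mu_{\mathbf a}*\phi_\sigma\notin\mathcal K$. By separation there is $T\in L_2(p_W)$ for which the entire function $\psi=T*\phi_\sigma$ satisfies

$$
\int\psi\,\mu_{\mathbf a}>1=\sup_{\mathcal J}|\psi(x)|e^{-(x-c_1)^2/2}+n^{-1/2}\Big(\int T^2p_W\Big)^{1/2}.
$$

Put $F(z)=\psi(z+c_1)e^{-z^2/2}$. Then $|F|\le1$ on $[-RL^{1/2},0]$, and (A.10) gives $\log|F|\le L+Q+C(1+|z|)$.

Apply Lemma 1(c) to $\log|F|-CL^{1/2}$ inside the disk, and use $u=L+Q$ outside it. For every real $x$ this yields

$$
\log|F(x)|\le u(x)+C(L^{1/2}+|x|).
$$

By C1, $|\psi(x)|g_0(x)\le|F(x-c_1)|e^{C(1+|x|)}$. Since $u(x)\le L-cx^2$ and $M_j\ge1$, it follows that $\int_{A_j}|\psi|g_0\lesssim M_j$. This contradicts $\int\psi\,\mu_{\mathbf a}>1$ if $|a_j|\le\exp(-C_2L^{1/2})/M_j$ for all $j$ and a large enough $C_2$.

By homogeneity, under the hypothesis of the lemma there is a measure $\mu$ on $\mathcal J$ with

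$$
\int e^{(x-c_1)^2/2}d|\mu|\le\iota,\qquad \|\mu-\mu_{\mathbf a}\|_*\le\iota n^{-1/2},\qquad \iota=\exp\{-(C_0-C_2)L^{1/2}\}.
$$

It remains to smooth $\mu$. Let $P_i$ be the orthonormal Jacobi polynomials on $[-1,0]$ for the weight $\varpi(y)=\{-y(1+y)\}^{r+1}$. Put $d=\lceil2L\rceil$ and

$$
\chi(y)=\varpi(y)\sum_{i\le d}P_i(0)P_i(y)\quad\text{on }[-1,0],
$$

with $\chi=0$ elsewhere. Integration against $\chi$ evaluates any polynomial of degree at most $d$ at 0. The $P_i$ and their derivatives of fixed order grow polynomially in $i$, so $\chi$ and its first $r$ derivatives are continuous and bounded by $d^C$.

The map $y\mapsto\phi_\sigma(\cdot-x-y)$ is entire with values in $L_2(1/p_W)$. By (A.10), its norm on $|y|\le e$ is at most $C\exp\{(x-c_1)^2/2\}$. Cauchy's bound on the Taylor remainder gives

$$
\|\mu*\chi-\mu\|_*\le d^Ce^{-d}=o(n^{-1/2}).
$$

The function $\mu*\chi$ is supported in $[c_1-RL^{1/2}-1,c_1]$, and for $i\le r$,

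$$
|(\mu*\chi)^{(i)}(x)|\le d^C|\mu|([x,x+1])\lesssim\iota\,g_0(x).
$$

This is $o\{g_0(x)\}$ uniformly when $C_0$ is large.

Since $\int\mu_{\mathbf a}=0$, the Cauchy–Schwarz inequality gives $|\int\mu*\chi|\le\|\mu*\chi-\mu_{\mathbf a}\|_*=o(n^{-1/2})$. Subtracting $\int\mu*\chi$ times a fixed smooth density with compact support in $A_1$ gives $\xi$. ∎

To prove the theorem, note that Lemma 3 also holds for $A_P$, with $M_j$ replaced by $M_j'=\exp\{\sup_{A_j}u(c_{P-1}-x)\}$. Put

$$
\varepsilon_j=\exp(-C_0L^{1/2})/\max(M_j,M_j').
$$

By Lemma 1, $\max(M_j,M_j')$ equals $n^\kappa$ for $j\in\{1,P\}$. For the other $j$ it equals $\exp\{\gamma D_j^{1/2}(2L)^{3/4}+O(L^{1/4})\}$.

Given $j$, choose $k\ne j$ to maximize $\varepsilon_k$, and set

$$
\varepsilon=\min(\varepsilon_j,\varepsilon_k),\qquad \mathbf a=\varepsilon(\mathbf e_j-\mathbf e_k).
$$

Let $\xi$ on $A_1$ imitate $\mu_{\mathbf a}$, and let $\xi'$ on $A_P$ imitate $-\mu_{\mathbf a}$. Define

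$$
g_1=g_0+\xi+\xi',\qquad \mathbf f_1=\mathbf f_0-\frac{f_{01}-f_{0P}}{1+a_1-a_P}\,\mathbf a .
$$

The cut points are unchanged. For large $n$, the components of $\mathbf f_1$ are densities and $(g_1,\mathbf f_1)\in\mathcal N$.

Note that $f_{11}-f_{1P}=(f_{01}-f_{0P})/(1+a_1-a_P)$. The joint densities of $(S,W)$ under the two pairs therefore differ by exactly

$$
f_{11}(s)\{(\xi-\mu_{\mathbf a})*\phi_\sigma\}(w)+f_{1P}(s)\{(\xi'+\mu_{\mathbf a})*\phi_\sigma\}(w).
$$

The joint density under $(g_0,\mathbf f_0)$ is at least $p_W(w)\min_lf_{0l}(s)$. Because the $f_{0l}$ have bounded ratios, the chi-squared divergence for one observation is $o(n^{-1})$. The total variation distance between the two samples thus tends to 0.

On the other hand, $\|f_{1j}-f_{0j}\|_2\ge c\varepsilon$. Le Cam's two-point bound gives $\mathcal R_{nj}\ge c\varepsilon^2$. This proves part (b) and gives the second term in part (a).

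For the first term in part (a), fix $g=g_0$ and all densities except $f_j$, and reveal the group labels. What remains is density estimation from at most $n$ direct observations, over a Sobolev ball centered at a density that is bounded below on an interval. Its minimax integrated squared error is at least $cn^{-2\beta/(2\beta+1)}$ by the classical hypercube argument (Tsybakov 2009, chap. 2). Averaging the two lower bounds completes the proof. ∎
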